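\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\x}{{\bf x}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimality of a Single Evaluation per Point\\
in Importance Sampling with Binary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noisy importance sampling (IS), an optimal proposal spends more evaluations
where the noise is stronger, and so requires knowing where that is. We ask whether
part of this gain can be obtained by letting the noisy realizations decide which
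points are evaluated again. For binary noise, as in approximate Bayesian
computation, we prove that none of it can. For every target, one evaluation per
point is exactly optimal among all sequential re-evaluation schemes, in variance
(for nonnegative unbiased estimators) and in large deviations (for consistent
estimators). Both facts follow from a sharp information inequality: the mean of any
population of coins can be changed at no greater Kullback--Leibler cost per toss than
the bias of one coin, however the tosses are allocated. We also derive the jointly
optimal proposal and stopping rule for the self-normalized estimator. With three
noise values the conclusion fails by an unbounded factor. For general nonnegative
noise, we find the best possible variance bound in terms of the acceptance rate.
\end{abstract}

\section{Introduction}

Target densities that are observed with noise arise in pseudo-marginal methods
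\cite{AR09}, in latent variable models \cite{Tran13} and in approximate Bayesian
computation (ABC) \cite{FP12}. In ABC with a uniform kernel the noise is binary,
because a simulated data set is either close enough to the observed one or not.
Simulations usually dominate the cost, so it matters where they are spent.

Llorente, Martino, Read and Delgado-G\'omez \cite{LMRD22} derived the optimal
proposals for noisy importance sampling (IS). These proposals favor the regions with
more noise, and are interpreted there as acquisition functions. The same paper
contrasts them with a second strategy, which tunes the number $R(\x)$ of auxiliary
samples at each point \cite{Tran13}. Both strategies need to know how the noise
depends on $\x$. However, the realizations already drawn at a point are informative
about its noise level. This suggests a question: \emph{can we improve noisy IS by
letting the realizations themselves decide which points to evaluate again?}

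In this work, we answer this question for the Bernoulli-type noise of
\cite[Example 1]{LMRD22}. In that model, a user who knows the noise level can gain an
arbitrarily large factor by tuning $R(\x)$. We show that a user who must infer it by
re-evaluation gains nothing. The statement holds for each target separately, with
constant one, even for schemes that interleave many points and return to old ones.
The closest results that we know allow only a number of replicates fixed in advance
\cite{Bornn17,STL17,DH24}, or only one success probability \cite{Wolf47,DeGroot59},
or treat other functionals up to constant factors \cite{LV21}. We also show that the
binary assumption is essential, and determine what remains true without it.

\section{Background}

\subsection{Bayesian inference with binary noise}

Let $g(\x)$ be a prior pdf on $\mathcal{X}\subseteq\mathbb{R}^{d_x}$, and let the
likelihood be any measurable function $\ell:\mathcal{X}\to[0,1]$. An
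\emph{evaluation} at $\x$ returns
\[
\widetilde m(\x)=g(\x)\,Y,\qquad Y\sim\text{Bernoulli}(\ell(\x)),
\]
independently of all other evaluations. We call $Y=1$ a success and $Y=0$ a failure.
The mean and variance functions are $m=g\ell$ and $s^2=g^2\ell(1-\ell)$, and the
quantities of interest are
\[
\bar Z=\int_{\mathcal X}m(\x)\,d\x,\qquad
{\bf I}=\frac1{\bar Z}\int_{\mathcal X}{\bf f}(\x)m(\x)\,d\x .
\]
Example 1 of \cite{LMRD22} is, up to scale, the case of a uniform $g$. The cost of a
scheme is its number $N$ of evaluations. Drawing a point is free.

\subsection{Optimality when the noise level is known}

Noisy IS draws $N$ points from a proposal $q$, evaluates each one once, and averages
the weights $\widetilde m(\x)/q(\x)$. With $q=g$, which we call \emph{plain noisy
IS}, the variance is $\bar Z(1-\bar Z)/N$. The optimal proposal of \cite{LMRD22} and
its variance are\footnote{This is the general formula of \cite{LMRD22} with the $m$
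and $s$ above. The expression printed in its Example 1 differs, and appears to be a
slip. For the square-root rule in ABC, see also \cite{FP12}.}
\begin{equation}\label{eq:qopt}
q_{\rm opt}\propto\sqrt{m^2+s^2}=g\sqrt{\ell},\qquad
V_{\min}=\frac1N\Big[\int_{\mathcal X} g\sqrt\ell\,d\x\Big]^2-\frac1N\bar Z^2 .
\end{equation}
Alternatively, one can keep $q=g$ and average $R(\x)$ evaluations at $\x$. Either
device can improve on plain noisy IS by an arbitrarily large factor (see Section
\ref{sec:num}).

\section{Noisy Importance Sampling with Re-evaluations}\label{sec:main}

We describe what the user can resolve in advance by a partition of $\mathcal X$ into
cells $\mathcal X_1,\dots,\mathcal X_K$ with prior masses $g_k>0$. The basic case is
$K=1$. Let $z_k$ be the prior mean of $\ell$ on $\mathcal X_k$, so that
$\bar Z=\sum_kg_kz_k$. We assume $0<z_k<1$.

A \emph{sampler} is any scheme of the form given in Table \ref{tab:alg}. It can use
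past outcomes in any way, but it does not use the position of a point inside its
cell. Corollary \ref{cor:pos} treats algorithms that do. We write $\Prob_\ell$ for
the law of the transcript, $N_k$ for the number of evaluations in cell $k$, and
$N=\sum_kN_k$.

\begin{table}[!h]
\centering
\caption{Sampling with adaptive re-evaluations}\label{tab:alg}
{\footnotesize
\begin{tabular}{|p{0.95\columnwidth}|}
\hline
\begin{itemize}
\item[1.] \textbf{Inputs:} the prior $g$, the cells, and an independent random seed.
\item[2.] At each step, use the seed and all previous outcomes to choose one action:
\begin{itemize}
\item[(a)] select a cell, draw a new point from $g$ restricted to it, and evaluate
the point once;
\item[(b)] select any point drawn earlier, and evaluate it again;
\item[(c)] stop.
\end{itemize}
\item[3.] \textbf{Output:} any function of the transcript (seed, actions and
outcomes).
\end{itemize}\\
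\hline
\end{tabular}}
\end{table}

Let $d(z,z')=z\log\frac z{z'}+(1-z)\log\frac{1-z}{1-z'}$ be the Kullback--Leibler
divergence between two Bernoulli laws.

\begin{theorem}\label{th:main}
For every likelihood $\ell$ and all $z_1',\dots,z_K'\in(0,1)$, there are likelihoods
$\ell'$ and $\ell''$, both with cell means $z_1',\dots,z_K'$, such that every sampler
satisfies
\begin{equation}\label{eq:main}
\KL(\Prob_\ell\|\Prob_{\ell'})\le\sum_{k=1}^K\Exp_\ell[N_k]\,d(z_k,z_k'),\qquad
\KL(\Prob_{\ell''}\|\Prob_{\ell})\le\sum_{k=1}^K\Exp_{\ell''}[N_k]\,d(z_k',z_k).
\end{equation}
\end{theorem}

A sampler that never re-evaluates gives equality in \eqref{eq:main} for every
alternative with these cell means. Hence neither bound can be improved.

\begin{proof}
We prove both inequalities together. For a true law $P$ and an alternative law $P'$,
let $\Delta(P,P')$ mean $\KL(P\|P')$ throughout for the first inequality, and
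$\KL(P'\|P)$ throughout for the second. For Bernoulli laws we write
$\Delta(\theta,\theta')$. In both cases $\Delta$ is jointly convex, and
$\Delta(\theta,\theta')$ increases strictly when either argument moves away from the
other in $(0,1)$.

Fix a cell and drop the index $k$. If $z'=z$, we leave $\ell$ unchanged there.
Otherwise, put $D=\Delta(z,z')$. We construct an alternative for which each
evaluation has conditional divergence at most $D$, after some hidden variables have
been disclosed at suitable times.

\medskip\noindent{\bf A family of maps.}
Let $\kappa=z/z'-1$. For $\max(z,z')<c\le1$ and $0\le\theta\le c$, define
\[
L_c(\theta)=1+\kappa\,\frac{c-\theta}{c-z},\qquad
M_c(\theta)=\frac{\theta}{L_c(\theta)},\qquad
\varphi_c(\theta)=\Delta\big(\theta,M_c(\theta)\big).
\]
The function $L_c$ is affine, with $L_c(c)=1$, $L_c(z)=z/z'$ and
$L_c(0)=\frac{z(c-z')}{z'(c-z)}>0$. The map $M_c$ multiplies $\theta/(c-\theta)$ by
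$1/L_c(0)$. Thus it is an increasing bijection of $[0,c]$ with $M_c(z)=z'$, and its
inverse is obtained by exchanging $z$ and $z'$. In particular, $\varphi_c(z)=D$.

The map $M_1$ is the usual exponential tilt. It does not always suffice, since
$\varphi_1$ can exceed $D$ at some values of $\ell$, and a sampler could search for
such points and re-evaluate them. The next lemma, proved in Appendix \ref{app:A},
provides a replacement.

\begin{lemma}\label{lem:c}
Let $z<b\le1$ and $\varphi_1(b)>D$. There is a unique $c\in(\max(b,z'),1)$ with
$\varphi_c(b)=D$. For this $c$, we have $\varphi_c(\theta)\le D$ for all
$\theta\in[0,z]$.
\end{lemma}

\noindent{\bf Likelihoods with two values.}
Suppose that a new point has a hidden \emph{type} $j\in\{a,b\}$, equal to its success
probability, where $a<z<b$. The types have probabilities $\omega_a,\omega_b$, with
$\omega_aa+\omega_bb=z$. Given $c$, write $L,M,\varphi$ for $L_c,M_c,\varphi_c$. In
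the alternative, type $j$ has probability $\omega_j'$ and success probability $j'$,
where
\begin{equation}\label{eq:alt}
\omega_j'=\omega_j\frac{L(j)}{L(z)},\qquad j'=M(j),\qquad\text{so that}\qquad
\omega_j'\,j'=\frac{z'}{z}\,\omega_j\,j .
\end{equation}
Since $L$ is affine, $\omega_a'+\omega_b'=1$. By the last identity, the new mean is
$z'$. The choice of $c$, and of the time at which the type is disclosed, depends on
three cases.

\smallskip\noindent\emph{Case 1: $\varphi_1(a)\le D$ and $\varphi_1(b)\le D$.}
Take $c=1$ and disclose the type with the first outcome. Since
$L_1(j)-j=L_1(0)(1-j)$, we have $\omega_j'(1-j')=\frac{1-z'}{1-z}\,\omega_j(1-j)$.
Together with \eqref{eq:alt}, this shows that the law of the type given the first
outcome is the same in both models. The first evaluation therefore has divergence
$D$. Each later one has divergence $\varphi_1(j)\le D$.

\smallskip\noindent\emph{Case 2: $\varphi_1(b)>D$.}
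Take $c$ from Lemma \ref{lem:c}, so that $b<c<1$ and $\varphi(a)\le\varphi(b)=D$. Let
$\sigma$ be the sign of $z'-z$, which is opposite to that of $\kappa$. If $v$ and
$v'$ are the conditional probabilities of type $b$ in the two models, we call
$\sigma(\logit v'-\logit v)$ the \emph{gap}. Put $h_j=(1-j')/(1-j)$. The gap starts
at $\xi$ and each failure lowers it by $\eta$, where
\[
\xi=\sigma\log\frac{L(b)}{L(a)},\qquad \eta=\sigma\log\frac{h_a}{h_b}.
\]
We claim that
\begin{equation}\label{eq:gap}
0\le\eta<\xi .
\end{equation}
For the second inequality, note that
$L(j)h_j=1+\frac{\kappa}{c-z}\cdot\frac{c-j}{1-j}$. As $c<1$, the last fraction is
strictly decreasing in $j$. Hence $\xi-\eta=\sigma\log\frac{L(b)h_b}{L(a)h_a}>0$.
For the first inequality, suppose that $\eta<0$. Since $\sigma\log h_b<0$, the number
$h_b$ then lies strictly between $1$ and $h_a$. (In particular $h_a\neq1$, so $a>0$.)
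The function $F(u)=\Delta(u,h_bu)$ on $[0,1-a]$ is convex and nonnegative with
$F(0)=0$, so it is nondecreasing. This gives the contradiction
\[
\varphi(a)=\Delta\big(1-a,\,h_a(1-a)\big)>F(1-a)\ge F(1-b)=\varphi(b),
\]
and proves \eqref{eq:gap}.

We disclose the type with the first success, or with the first failure that makes the
gap nonpositive, whichever comes first. After disclosure, each evaluation has
divergence $\varphi(j)\le D$. Consider now a point whose type is still hidden. Its
record consists of $n\ge0$ failures. Hence its gap $\xi-n\eta$ lies in $(0,\xi]$, and
$0<v\le\omega_b$. Its true predictive success probability thus satisfies
\[
\mu=(1-v)a+vb\le z .
\]
Fix $v$ and regard $v'\in(0,1)$ as a variable. Let $C_4(v')$ be the divergence
between the two laws of the pair (type, next outcome). Let $C_3(v')$ be the
divergence when the events $(a,\text{failure})$ and $(b,\text{failure})$ are merged.
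Under our disclosure rule, the next evaluation has divergence
\[
C(v')=\begin{cases}C_4(v')&\text{if the gap is at most }\eta,\\
C_3(v')&\text{if the gap exceeds }\eta.\end{cases}
\]
Both $C_3$ and $C_4$ are smooth and convex, because the alternative probabilities are
affine in $v'$. By data processing, $C_4\ge C_3$. Equality holds when the gap is
$\eta$, since the two laws of the type given a failure then coincide. So $C_3$ and
$C_4$ have the same value and the same derivative at the junction, and $C$ is convex.
The gap is monotone in $v'$, so it suffices to bound $C$ when the gap is $0$ and when
it is $\xi$.
\begin{itemize}
\item If the gap is $0$, then $v'=v$. By \eqref{eq:gap},
$C=C_4=(1-v)\varphi(a)+v\varphi(b)\le D$.
\item If the gap is $\xi$, then $v'=vL(b)/L(\mu)$ and $1-v'=(1-v)L(a)/L(\mu)$. In the
alternative, the probabilities of $(a,\text{success})$ and $(b,\text{success})$ are
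both divided by $L(\mu)$. By \eqref{eq:gap}, $C=C_3=\Delta(\mu,M(\mu))=\varphi(\mu)$.
This is at most $D$ by Lemma \ref{lem:c}, because $\mu\le z$.
\end{itemize}

\noindent\emph{Case 3: $\varphi_1(b)\le D<\varphi_1(a)$.}
Exchange successes and failures. This replaces every success probability $\theta$ by
$1-\theta$, preserves $D$, and takes the exponential tilt to the exponential tilt.
The larger type is now $1-a$. We apply the construction of Case 2 in these
coordinates and exchange back.

\medskip\noindent{\bf General likelihoods.}
Let $G$ be the law of $\ell(\x)$ for a new point in the cell. We use the two-point
decomposition familiar from Skorokhod embedding \cite{Kall02}. With
$e=\int(\theta-z)_+\,G(d\theta)=\int(z-\theta)_+\,G(d\theta)$,
\[
G=G(\{z\})\,\delta_z+\iint_{a<z<b}
\Big(\frac{b-z}{b-a}\,\delta_a+\frac{z-a}{b-a}\,\delta_b\Big)\frac{b-a}{e}\,G(da)G(db),
\]
where the integral is absent if $e=0$. A point can thus be generated by drawing a
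component of mean $z$, and then a type within it. In the alternative, we keep the law
of the component, replace $\delta_z$ by $\delta_{z'}$, and modify each two-point
component as above. (The root $c$ is a measurable function of the pair, by uniqueness
and continuity.) We disclose the component when the point is drawn, which contributes
no divergence. The resulting success probability has a law $G'$ with mean $z'$. Since
$g$ has no atoms, $G'$ is the law of some measurable function on the cell. Doing this
in every cell defines $\ell'$ or $\ell''$, according to the meaning of $\Delta$.

\medskip\noindent{\bf Arbitrary samplers.}
Enlarge the transcript with the disclosed variables, which the sampler ignores. Given
the enlarged past, the next action is the same in both models. The likelihood of the
past factorizes over points, so the law of the next observation depends only on the
record of the selected point. Its conditional divergence is therefore at most
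$\Delta(z_k,z_k')$ if that point is in cell $k$. By the chain rule, the first $n$
steps of the enlarged transcript have divergence at most the corresponding right side
of \eqref{eq:main}. Letting $n\to\infty$ and discarding the disclosed variables
completes the proof.
\end{proof}

\section{Optimal Schemes in Noisy IS with Re-evaluations}

We now apply Theorem \ref{th:main} to the estimation of $\bar Z$ and ${\bf I}$. An
estimator $\widehat Z$ is called \emph{unbiased} if, for every likelihood, its
sampler stops almost surely and $\Exp[\widehat Z]=\bar Z$. Subject to this, it may be
tuned to the true $\ell$. The following lemma, proved in Appendix \ref{app:B},
converts divergence bounds into variance bounds. Nonnegativity takes the place of the
usual Cram\'er--Rao regularity conditions.

\begin{lemma}\label{lem:var}
Let $T\ge0$ have mean $\bar Z$ under $P$, and mean $\bar Z-\epsilon$ under
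$P_\epsilon$ for all small $\epsilon>0$. If
$\KL(P\|P_\epsilon)\le(J+o(1))\,\epsilon^2/2$ as $\epsilon\downarrow0$, with
$0<J<\infty$, then $\Var_P[T]\ge1/J$.
\end{lemma}

\subsection{Optimal scheme for $\widehat Z$}

\begin{theorem}\label{th:var}
Let $\widehat Z\ge0$ be unbiased. For every likelihood with $\Exp[N]<\infty$,
\[
\Exp[N]\,\Var[\widehat Z]\ \ge\ \Big[\sum_{k=1}^Kg_k\sqrt{z_k(1-z_k)}\Big]^2 .
\]
In particular, $\Exp[N]\,\Var[\widehat Z]\ge\bar Z(1-\bar Z)$ when $K=1$.
\end{theorem}

\begin{proof}
Put $s_k=\sqrt{z_k(1-z_k)}$ and $S=\sum_kg_ks_k$. Apply Theorem \ref{th:main} with
$z_k'=z_k-\epsilon s_k/S$. The alternative has normalizing constant
$\bar Z-\epsilon$, and $d(z_k,z_k')=(1+o(1))\,\epsilon^2/(2S^2)$ for each $k$. Lemma
\ref{lem:var} applies with $J=\Exp[N]/S^2$.
\end{proof}

For $K=1$, plain noisy IS attains the bound for every likelihood and every $N$. For
general $K$, it is attained, up to rounding, by drawing $N_k\propto g_ks_k$ points in
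cell $k$ (the Neyman allocation \cite{Ney34}) and evaluating each one once.

\medskip\noindent{\bf Biased estimators.}
The next result needs neither unbiasedness nor nonnegativity. It combines Theorem
\ref{th:main} with the standard change-of-measure arguments of \cite{BGZ80,KCG16}.

\begin{corollary}\label{cor:ld}
Let $K=1$, and let $t\in(0,1)$ with $t\ne\bar Z$.
\begin{itemize}
\item[(a)] Suppose that $\widehat Z_n$ uses at most $n$ evaluations and is consistent
for every likelihood. If $t>\bar Z$, then
\[
\liminf_{n\to\infty}\frac1n\log\Prob_\ell(\widehat Z_n\ge t)\ge-d(t,\bar Z).
\]
If $t<\bar Z$, the same holds for $\Prob_\ell(\widehat Z_n\le t)$. Plain noisy IS
attains both exponents.
\item[(b)] Suppose that a sampler decides on which side of $t$ the normalizing
constant lies, and is correct with probability at least $1-\rho>1/2$ whenever that
constant differs from $t$. Then $\Exp_\ell[N]\ge d(1-\rho,\rho)/d(\bar Z,t)$, which
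is the classical bound for a single coin.
\end{itemize}
\end{corollary}

\begin{proof}
Take $z'$ such that $t$ lies strictly between $\bar Z$ and $z'$. For (a), let $A_n$
be the event in question, so that $\Prob_{\ell''}(A_n)\to1$. Data processing and
\eqref{eq:main} give
$n\,d(z',\bar Z)\ge-\Prob_{\ell''}(A_n)\log\Prob_\ell(A_n)-\log2$. Divide by $n$, let
$n\to\infty$, and then let $z'\to t$. The Chernoff bound gives the matching upper
bound for plain noisy IS. For (b), data processing applied to the decision gives
$\Exp_\ell[N]\,d(\bar Z,z')\ge d(1-\rho,\rho)$. Again let $z'\to t$.
\end{proof}

\noindent{\bf Algorithms that use the positions.}
If $\ell$ is smooth, nearby points can be pooled to learn $q_{\rm opt}$. Some
structure of this kind is necessary, as the following result shows. Let $G$ be any
law on $[0,1]$ with mean $z\in(0,1)$. Split $\mathcal X$ into $B$ sets of prior mass
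$1/B$, and let $\ell_B$ be constant on each set, with independent values drawn from
$G$.

\begin{corollary}\label{cor:pos}
Consider an algorithm that makes at most $n$ evaluations, at points chosen adaptively
and without restriction, and returns an unbiased $\widehat Z\ge0$. Then
\[
\Exp\big[\Var[\widehat Z\mid\ell_B]\big]\ge\frac{z(1-z)}{n}-\frac1{4B}.
\]
\end{corollary}

\begin{proof}
We simulate the algorithm by a sampler with $K=1$. When the algorithm first enters
one of the $B$ sets, we draw and evaluate a new point. When it returns to that set,
we re-evaluate that point. If $\ell(\x)$ has law $G$ under the prior, the output has
the law of $\widehat Z$ run on the random $\ell_B$, so its mean is $z$. This holds
for every $G$. Hence the sampler is unbiased, and Theorem \ref{th:var} gives a total
variance of at least $z(1-z)/n$. Subtract $\Var[\int g\ell_B\,d\x]\le1/(4B)$.
\end{proof}

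\subsection{Optimal proposal and stopping rule for $\widehat{\bf I}_{\rm self}$}

Here we replace the cells by an arbitrary feature vector $u=u(\x)$ that determines
${\bf f}(\x)$, and put $z(u)=\Exp_g[\ell(\x)\mid u]$. Points are drawn independently
from $q(\x)=g(\x)r(u)$, with $r>0$. At each point, a sequential rule, which may
depend on $u$, makes $R\ge1$ evaluations. It returns a number $T\ge0$ whose mean is
$\theta$ whenever the success probability is $\theta\in[0,1]$. The self-normalized
estimator uses the weights $T/r(u)$. As in \cite{LMRD22}, we measure its error by the
sum of the asymptotic variances of its components, which per point is
\[
\Sigma=\frac1{\bar Z^2}\,\Exp_g\!\left[\frac{\norm{{\bf f}-{\bf I}}_2^2\,T^2}{r(u)}\right].
\]

\begin{theorem}\label{th:self}
For every such proposal and rule with $\Exp_q[R]<\infty$,
\[
\Exp_q[R]\;\Sigma\ \ge\ \frac1{\bar Z^2}
\Big(\Exp_g\Big[\norm{{\bf f}-{\bf I}}_2\sqrt{z(u)}\Big]\Big)^2 .
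\]
Equality holds for $R=1$, $T=Y$ and
$q(\x)\propto g(\x)\norm{{\bf f}(\x)-{\bf I}}_2\sqrt{z(u(\x))}$. If the corresponding
$r$ vanishes somewhere, the bound is approached by adding a small constant to it.
\end{theorem}

\begin{proof}
For fixed $u$, the rule is an unbiased sampler with $K=1$ that uses a single point.
Theorem \ref{th:var} depends on the likelihood only through the law of $\ell(\x)$,
which is arbitrary. We may therefore apply it to the conditional law given $u$. With
$n(u)=\Exp[R\mid u]\ge1$, we obtain
\[
n(u)\,\Exp[T^2\mid u]\ \ge\ z(u)(1-z(u))+n(u)z(u)^2\ \ge\ z(u).
\]
This is also trivially true when $z(u)\in\{0,1\}$. Since $\Exp_q[R]=\Exp_g[r\,n]$,
the Cauchy--Schwarz inequality gives the bound. For $R=1$ and $T=Y$ we have
$\Exp[T^2\mid u]=z(u)$, and the remaining claims follow by substitution.
\end{proof}

For $u(\x)=\x$, this is the optimal proposal for $\widehat{\bf I}_{\rm self}$ in
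\cite{LMRD22}. For a coarser feature, one simply replaces $\ell$ by its conditional
mean. No stopping rule recovers any of the efficiency lost by doing so.

\subsection{Optimal bound for general nonnegative noise}

Now let $\widetilde m(\x)\ge0$ have an arbitrary law, with $0<\bar Z<\infty$.
Consider Table \ref{tab:alg} with $K=1$, where points are drawn from a fixed proposal
$q$ and the outcome of an evaluation is the weight $w=\widetilde m(\x)/q(\x)$.
Unbiasedness now refers to all such noise models. Let $\alpha=\Prob(w>0)$ be the
acceptance rate of a new point.

\begin{theorem}\label{th:gen}
Every unbiased $\widehat Z\ge0$ with $\Exp[N]<\infty$ satisfies
\[
\Exp[N]\,\frac{\Var[\widehat Z]}{\bar Z^2}\ \ge\ \Psi(\alpha)=
\begin{cases}(1-\alpha)/\alpha,&\alpha\le1/2,\\ 4(1-\alpha)^2,&\alpha\ge1/2.\end{cases}
\]
For each $\alpha\in(0,1]$, the constant $\Psi(\alpha)$ is the largest possible.
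\end{theorem}

\begin{proof}
The case $\alpha=1$ is trivial, and is attained by a constant weight. Let $\alpha<1$.
Write the law of $w$ at a point as $(1-\theta)\delta_0+\theta Q$, where $Q$ is a law
on $(0,\infty)$. Call $w>0$ a success, and apply the construction of Theorem
\ref{th:main} to the law of $\theta$, with $\Delta(P,P')=\KL(P\|P')$, $z=\alpha$ and
$z'=\alpha(1-\epsilon/\bar Z)$. Keep the conditional law of $Q$ given the type
unchanged, and disclose $Q$ together with the type. Since $q$ has no atoms, this
alternative is again a noise model on $\mathcal X$.

In Cases 1 and 2, the type is disclosed no later than the first success. So neither
$Q$ nor the sizes of the positive weights add any divergence. Moreover,
\eqref{eq:alt} shows that the new normalizing constant is
$(z'/z)\bar Z=\bar Z-\epsilon$. It remains to avoid Case 3. Let
$\lambda=\frac{z'(1-z)}{z(1-z')}<1$. Then
\[
\varphi_1(\theta)=\log(1-\theta+\lambda\theta)-\theta\log\lambda .
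\]
This function is concave, and
$\varphi_1'(1/2)=\frac{2(\lambda-1)}{\lambda+1}-\log\lambda\ge0$, so it is
nondecreasing on $[0,1/2]$.

If $\alpha\le1/2$, it follows that $\varphi_1(a)\le D$ for every $a<z$. Case 3 never
occurs, and each evaluation has divergence at most $d(z,z')$. If $\alpha>1/2$, we use
the construction of Case 1 for every component. Each evaluation then has divergence
at most $\max\varphi_1\le(\log\lambda)^2/8$, by Hoeffding's lemma. In both situations
the bound equals $(1+o(1))\,\epsilon^2/(2\bar Z^2\Psi(\alpha))$, and Lemma
\ref{lem:var} gives the inequality.

For $\alpha\le1/2$, plain noisy IS with binary noise attains it. For $\alpha>1/2$,
the second example of Section \ref{sec:num} approaches it.
\end{proof}

Thus the binary bound $(1-\alpha)/\alpha$ holds for every nonnegative noise when
$\alpha\le1/2$, and this threshold is sharp. The theorem covers, for instance, ABC
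with any compactly supported kernel.

\subsection{Connection with other optimality results}

Bornn et al.\ \cite{Bornn17} show that one pseudo-sample is optimal in rejection ABC,
and within a factor of two in ABC-MCMC with a uniform kernel (see also \cite{STL17}).
Dorner and Hardt \cite{DH24} compare single labels with majority votes through
large-deviation exponents. In these works, the number of replicates is fixed in
advance. For a fixed number $R$, our variance bound with $K=1$ is elementary, since
$R\Var[\ell]+\Exp[\ell(1-\ell)]\ge\bar Z(1-\bar Z)$.

Sequential rules are covered by the inequality of Wolfowitz \cite{Wolf47} and by the
binomial theory of DeGroot \cite{DeGroot59}, which correspond to a constant $\ell$.
Likewise, the bandit inequality of \cite{KCG16} gives \eqref{eq:main} when $\ell$ is
constant on each cell. Applying these results point by point cannot prove Theorem
\ref{th:var}. Such an argument would also apply to a scheme that knows $\ell(\x)$ and
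chooses $R(\x)$ accordingly, and that scheme can violate the bound.

Table \ref{tab:alg} with $K=1$ is the coin-population model of Lee and Valiant
\cite{LV21}. They estimate the fraction of coins with bias above $1/2$, obtain bounds
that match up to constants, and show that adaptivity helps for that functional.
Recent work gives minimax rates for convex measures of dispersion \cite{Ng27} and for
the whole mixing law \cite{Liu27}. For the mean, the worst-case question is settled
by identical coins. Theorem \ref{th:main} gives the exact constant at every
population.

\section{Numerical illustrations}\label{sec:num}

We compare schemes by the product of expected cost and variance. All values below
come from closed formulas.

\medskip\noindent{\bf First example.}
Let $1/\beta\ge2$ be an integer. Let $\ell=\beta$ on a set $A$ of prior mass $\beta$,
and $\ell=0$ elsewhere, so that $\bar Z=\beta^2$. Plain noisy IS has product
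$\beta^2(1-\beta^2)$, while the optimal proposal \eqref{eq:qopt} gives
$\beta^3(1-\beta)$. If we keep $q=g$ and take $R=1/\beta$ on $A$ and $R=1$ elsewhere,
the expected cost is $2-\beta$ and the variance is $2\beta^3(1-\beta)$. For
$\beta=0.01$, these two schemes gain factors of $101$ and about $25$.

Both schemes need to know $A$. A single success proves that a point lies in $A$, so
one might expect a sequential rule to recover part of the second gain. By Theorem
\ref{th:var} with $K=1$, the best gain of any such rule is exactly $1$.

\medskip\noindent{\bf Second example.}
Now let the weight be uniform on $\{0,2\}$ on a set of $q$-mass $\beta\in(0,1)$, and
equal to $1$ elsewhere. Then $\bar Z=1$, $\alpha=1-\beta/2$, and one evaluation per
point gives the product $\beta$. Consider the following rule. If the first weight
equals $1$, return it. Otherwise, make $R$ evaluations in total and return the
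average of the weights that differ from $1$.

This is a Rao--Blackwellization of the first weight, in the spirit of \cite{Bl47}. It
is unbiased under every noise model, because the averaged weights are exchangeable
given their positions, and the first weight is among them. In this example, its
product is
\[
(1-\beta+\beta R)\,\frac\beta R=\beta^2+\frac{\beta(1-\beta)}R
\ \longrightarrow\ \beta^2=\Psi(\alpha)\qquad(R\to\infty).
\]
This proves the sharpness of Theorem \ref{th:gen} for $1/2<\alpha<1$. For
$\beta=0.01$ and $R=100$, the gain is about $50$. The limiting gain $1/\beta$ is
unbounded, although the noise takes only three values.

\section{Conclusions}

We have studied whether noisy IS can locate the noisy regions through its own
realizations and profit from evaluating them again. With binary noise it cannot: one
evaluation per point is exactly optimal for every target. The gain of the optimal
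proposal must therefore come from knowledge or regularity of the target as a function
of $\x$. With three noise values, re-evaluation can gain an unbounded factor, within
the sharp limit set by the acceptance rate. These conclusions concern the number of
evaluations. If drawing a new point has a substantial cost of its own, replication
can be useful for binary noise too.

\appendix

\section{Proof of Lemma \ref{lem:c}}\label{app:A}

Since $\varphi_1(1)=0$, we have $b<1$. The ratio $(c-b)/(c-z)$ is strictly increasing
in $c$, so $M_c(b)$ moves away from $b$ as $c$ increases. Hence
$c\mapsto\varphi_c(b)$ is continuous and strictly increasing on $(\max(b,z'),1]$.
Consider its limit at the left endpoint. If $b\ge z'$, then $M_c(b)\to b$ and the
limit is $0$. If $b<z'$, then $M_c(b)\to z'$ and the limit is $\Delta(b,z')$, which
is less than $D$ because $z<b<z'$. As $\varphi_1(b)>D$, the required $c$ exists and
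is unique.

Fix this $c$. We show that $\varphi=\varphi_c$ is strictly increasing and then
strictly decreasing on $[0,c]$. First let $\Delta(\theta,\theta')=d(\theta,\theta')$,
so that
\[
\varphi(\theta)=\log L(\theta)+(1-\theta)\log\frac{1-\theta}{L(\theta)-\theta}.
\]
Write $L(\theta)=1+\gamma(\theta-c)$, with $\gamma\ne0$. For positive affine
functions $U$ and $V$, the second derivative of $U\log(U/V)$ is
$(U'V-UV')^2/(UV^2)$. For $U=1-\theta$ and $V=L-\theta$, we have
$U'V-UV'=-\gamma(1-c)$. Therefore
\[
\varphi''(\theta)=\frac{\gamma^2}{L(\theta)^2}
\left[\frac{(1-c)^2}{(1-\theta)\,(1-M(\theta))^2}-1\right].
\]
The bracket is strictly increasing, negative at $0$ and positive at $c$. So $\varphi$
is strictly concave and then strictly convex. It is positive on $(0,c)$ and vanishes
at both endpoints. It must therefore decrease on the convex part, and it has the
claimed shape.

Next let $\Delta(\theta,\theta')=d(\theta',\theta)$. Then
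$\varphi(\theta)=d(y,M^{-1}(y))$ with $y=M(\theta)$. The map $M^{-1}$ belongs to the
same family, and $M$ is increasing, so the same shape follows from the previous
paragraph.

Finally, $\varphi(z)=\varphi(b)=D$ with $z<b$, so the maximum of $\varphi$ lies in
$(z,b)$. Hence $\varphi\le D$ on $[0,z]$. \qed

\section{Proof of Lemma \ref{lem:var}}\label{app:B}

We may assume that $V=\Var_P[T]<\infty$. As in \cite{HT10}, we use an affine test
function. For small $\epsilon$, let
\[
\phi=1+J\epsilon\,(T-\bar Z)\ \ge\ 1-J\epsilon\bar Z\ >\ 0 .
\]
Its mean is $1$ under $P$ and $1-J\epsilon^2$ under $P_\epsilon$. Jensen's inequality
gives
\[
\Exp_P[\log\phi]-\KL(P\|P_\epsilon)\le\log\Exp_{P_\epsilon}[\phi]\le-J\epsilon^2 .
\]
By Taylor's theorem,
$\log\phi\ge(\phi-1)-\frac{(\phi-1)^2}{2(1-J\epsilon\bar Z)^2}$. Combining the two
inequalities,
\[
\KL(P\|P_\epsilon)\ \ge\ J\epsilon^2-\frac{J^2\epsilon^2V}{2(1-J\epsilon\bar Z)^2}.
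\]
Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ gives $J/2\ge J-J^2V/2$,
that is, $V\ge1/J$. \qed

\end{document}
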